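# The Optimal Rate of Posterior Information Assimilation in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a diffusion model on a measurement adds a likelihood force to its score. Meng's posterior information budget states that the energy of this force, integrated over noise levels, equals the relative entropy $D$ of the posterior with respect to the prior. It does not bound the energy at any one noise level. We determine the best such bound, with no assumption on the prior or the likelihood. In dimension $d$, with $L=\log(e+1/D)$, the largest possible product of noise variance and force energy is
$$\min\bigl\{D\sqrt{dL},\ D(d+d^{1/4}\sqrt L),\ d+D\bigr\}$$
up to universal constants, for all $d$ and $D$. For $D\ge1$ it equals $d\operatorname{erf}\bigl(D/(2\sqrt d)\bigr)+2D+O(\sqrt{dD})$. Both estimates remain optimal for finitely supported priors observed through one linear Gaussian measurement. In particular, a measurement carrying boundedly many nats has force energy $O(\sqrt d)$ at every fixed noise level.

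**Keywords:** diffusion models, linear inverse problems, smoothed likelihood force, relative Fisher information, Gaussian surface area

## 1 Introduction

In a linear inverse problem, a signal $X_0\in\mathbb R^d$ is observed through $R=AX_0+\varepsilon$. A diffusion model samples the posterior given $R=r$ by adding to the prior score the *smoothed likelihood force*
$$g_t(x,r)=\nabla\log p_t(x\mid r)-\nabla\log p_t(x).$$
Let $\mathcal K_t(r)=\mathrm{KL}(p_t(\cdot\mid r)\|p_t)$ and $\mathcal E_t(r)=\mathbb E_{X_t\mid r}|g_t(X_t,r)|^2$. The main theorem of Meng [1] is the fixed-measurement budget
$$\mathcal K_s(r)-\mathcal K_t(r)=\int_s^t\mathcal E_u(r)\,du, \tag{1}$$
proved there under integrability and boundary hypotheses.

Identity (1) fixes the area under the energy curve but allows the whole area to lie in an arbitrarily narrow spike. A sampler evaluates the force at individual noise levels, so the height of the curve matters as well. The general pointwise estimate in [1] is
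$$\mathbb E|g_t(X_t,R)|^2\le a_t^2\Delta_t^{-2}\operatorname{Tr}\operatorname{Cov}(X_0), \tag{2}$$
where $a_t$ is the signal coefficient and $\Delta_t$ the noise variance. This estimate averages over the measurement and needs second moments. For normalized data it has order $d$ however little the measurement reveals.

We show that the budget also controls the height, and we find the optimal relation. The contributions are the following.

1. We strengthen (1) by a bound on its integrand at every time, for every prior and every fixed measurement. The bound is optimal up to universal constants, jointly in the dimension and the budget.
2. For large budgets we find the leading term exactly, except when the budget is comparable to $d$.
3. We give models attaining each regime, and show that one linear Gaussian measurement suffices to realize them.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the main theorem and its consequences. Section 5 presents the extremal models, and Section 6 concludes. All proofs are in Appendix A.

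## 2 Background and Problem Setting

*Forward noising.* As in [1], $dX_t=-X_t\,dt+\sqrt2\,dB_t$, with the Brownian motion $B$ independent of $(X_0,R)$. Thus
$$X_t=a_tX_0+\sqrt{\Delta_t}\,\xi,\qquad a_t=e^{-t},\qquad \Delta_t=1-e^{-2t},$$
with $\xi$ standard Gaussian. The signal-to-noise ratio (SNR) is $\gamma_t=a_t^2/\Delta_t$. The joint law of $(X_0,R)$ is arbitrary. We write $\mathcal K_0(r)$ for the relative entropy of the clean posterior with respect to the clean prior.

*Unit-noise pairs.* Let $\varphi$ be the density of $Z\sim\mathcal N(0,I_d)$, and set $W=|Z|^2-d$. For probability measures $Q\ll P$ on $\mathbb R^d$, put
$$f=\frac{dQ}{dP},\quad p=P*\varphi,\quad q=Q*\varphi,\quad h=\frac qp,\quad g=\nabla\log h,\quad J(Q,P)=\int q\,|g|^2 .$$
Under $\mathbb E_P$, the vector $X\sim P$ is independent of $Z$, and $Y=X+Z$. The notation $\mathbb E_Q$ is analogous. Inside expectations, $f$ is evaluated at $X$, while $h$ and $g$ are evaluated at $Y$.

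*The maximal rate.* Define
$$\Psi_d(D)=\sup\{J(Q,P):\mathrm{KL}(Q\|P)\le D\},\qquad L=\log(e+1/D).$$
The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal.

## 3 Related Work

*Information identities.* Identity (1) is the relative de Bruijn identity. Verdú [2] proved it in the language of mismatched estimation. Klartag and Ordentlich [3] proved it for reference measures with four moments and studied the resulting contraction of divergences. Their limits on how fast an individual divergence can decay concern log-concave reference measures. We claim no novelty for the identity, and include a short proof because we use it without moment assumptions.

*Score differences and divergences.* The quantity $J$ is the regret in Gaussian empirical Bayes. Jiang and Zhang [4] bound a regularized regret by the Hellinger distance $\epsilon$ between the smoothed laws. Chen and Wu [5] obtain the sharp bound $\epsilon^2\log(1/\epsilon)/\log\log(1/\epsilon)$ for compactly supported priors, and also treat exponential tails. Those bounds use a smaller discrepancy than ours, but need regularization or tail conditions. Neither they nor our theorem implies the other.

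*Distribution-free regularity and critical windows.* Gao and Jiao [6] use concentration of $W$ to show that the score is analytic in the noise scale on a relative radius of order $d^{-1/2}$, at fixed confidence. They also prove $\sup_P\mathbb E_P\|\operatorname{Cov}(Z\mid Y)\|_F^2\asymp d^{3/2}$. Codebooks with narrow decoding windows appear in [6, 7, 8]. These works are the closest in method, but they do not bound the score difference of two arbitrary laws by their relative entropy. Our codebook model is the random constellation of Poltyrev [9], whose normal approximation was developed in [10].

*Gaussian surface area.* Ball [11] proved that a convex set in $\mathbb R^d$ has Gaussian surface area $O(d^{1/4})$. Nazarov [12] proved a matching lower bound using random polytopes. Lemma A.1 adapts the use of radial and normal coordinates in [12] to a difference of convex functions. Proposition 5.3 adapts Nazarov's polytope.

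## 4 Pointwise Posterior Force Budgets

### 4.1 A Representation of the Force Energy

Let $\ell(a,b)=a\log(a/b)-a+b\ge0$. The information lost by adding noise is $\mathbb E_P\,\ell(f,h)=\mathrm{KL}(Q\|P)-\mathrm{KL}(q\|p)$. The force energy is the covariance of this loss with the energy of the noise.

**Lemma 4.1 (Loss representation).** *If $\mathrm{KL}(Q\|P)\le D<\infty$, then*
$$J(Q,P)=\mathbb E_P[\ell(f,h)\,W]\qquad\text{and}\qquad J(Q,P)\le(2\sqrt d+\sqrt{2D})^2 .$$

**Lemma 4.2 (Concavity).** *The functional $J$ is lower semicontinuous under weak convergence of the pair. The function $\Psi_d$ is nondecreasing and concave, and $\Psi_d(D)/D$ is nonincreasing.*

### 4.2 Fixed-Measurement Budget with Optimal Rate

**Theorem 4.3 (Posterior information budget with optimal rate).** *Take any prior, measurement model and measurement value $r$. Let $0\le s<t<\infty$ and $0<D<\infty$, and suppose $\mathcal K_s(r)\le D$. Then (1) holds, and*
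$$\Delta_{t-s}\,\mathcal E_t(r)\le\Psi_d(D). \tag{3}$$
*For all $d\ge1$ and $D>0$,*
$$\Psi_d(D)\asymp\min\Bigl\{D\sqrt{dL},\ \ D\bigl(d+d^{1/4}\sqrt L\bigr),\ \ d+D\Bigr\}. \tag{4}$$
*For all $d\ge1$ and $D\ge1$,*
$$\Psi_d(D)=d\operatorname{erf}\Bigl(\frac D{2\sqrt d}\Bigr)+2D+O\bigl(\sqrt{dD}\bigr). \tag{5}$$

Formula (4) contains six regimes.

| Budget | Order of $\Psi_d(D)$ | Extremal model |
|---|---|---|
| $L\ge d^{3/2}$ | $D\,d^{1/4}\sqrt L$ | random polytope |
| $d\le L\le d^{3/2}$ | $Dd$ | gaps in a codebook |
| $D\le1,\ L\le d$ | $D\sqrt{dL}$ | gaps in a codebook |
| $1\le D\le\sqrt d$ | $D\sqrt d$ | codebook at threshold |
| $\sqrt d\le D\le d$ | $d$ | codebook at threshold |
| $D\ge d$ | $D$ | two atoms |

Formula (5) gives $\Psi_d(D)\sim D\sqrt{d/\pi}$ for $1\ll D\ll\sqrt d$. It gives $\Psi_d(D)\sim d$ for $\sqrt d\ll D\ll d$, and $\Psi_d(D)\sim2D$ for $D\gg d$.

Restricting to linear inverse problems does not improve these estimates.

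**Proposition 4.4 (One linear measurement suffices).** *Fix $d\ge2$, $t>0$ and $D>0$. Consider finitely supported priors and measurements $R=e_d^\top X_0+\sigma\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ and $\sigma>0$, for which $\mathcal K_0(0)\le D$. The supremum of $\Delta_t\mathcal E_t(0)$ over this class lies between $\Psi_{d-1}(D)$ and $\Psi_d(D)$.*

### 4.3 Assimilation Windows and Joint-Law Energy

**Corollary 4.5 (Minimal assimilation window).** *Let $D=\mathcal K_0(r)<\infty$. For $0<s<t$,*
$$\mathcal K_s(r)-\mathcal K_t(r)\le\tfrac12\Psi_d(D)\log(\gamma_s/\gamma_t).$$
*If $D\ge1$, assimilating a fraction $\theta$ of the budget requires a log-SNR interval of length at least $c\,\theta\max\{d^{-1/2},D/(d+D)\}$.*

**Corollary 4.6 (Joint-law energy).** *If $I(X_0;R)<\infty$, then for every $t>0$,*
$$\mathbb E|g_t(X_t,R)|^2\le\Delta_t^{-1}\,\Psi_d\bigl(I(X_0;R)\bigr).$$

Boundedly many Gaussian measurements of bounded SNR have $I(X_0;R)=O(1)$. The bound is then $O(\sqrt d/\Delta_t)$. For data with unit variance per coordinate, (2) gives $\gamma_td/\Delta_t$, which is of larger order whenever $\gamma_t\gg d^{-1/2}$.

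## 5 Extremal Mechanisms in Solvable Models

In each model, the prior is a mixture $P=(Q+\lambda U)/(1+\lambda)$, and conditioning removes the component $U$. The budget is at most $\log(1+\lambda)$.

### 5.1 Selecting a Codebook

Let $U$ be uniform on a large ball and let $Q$ be a random codebook in that ball. The noisy state carries the measurement information when the codeword can be decoded. Decodability changes over a log-SNR interval of length about $d^{-1/2}$. For very large budgets, two atoms do better.

**Proposition 5.1 (Large budgets).** *We have $\Psi_d(D)\ge2D$ for all $D>0$. For $D\ge1$,*
$$\Psi_d(D)\ge d\operatorname{erf}\bigl(D/(2\sqrt d)\bigr)-C\sqrt{dD}.$$

### 5.2 Removing a Rare Background

Now give the uniform component a small weight. It competes with the codebook only in the gaps between codewords. There the smoothed codebook density comes from a large deviation of $|Z|$, and changes quickly with the noise level.

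**Proposition 5.2 (Small budgets).** *If $d\ge2$, $\sqrt d\le T\le d$ and $D\le ce^{-T^2/d}$, then $\Psi_d(D)\gtrsim TD$.*

### 5.3 Removing a Rare Atom

Finally, let $U$ be one atom surrounded by distant codewords. The energy concentrates near the boundary of the polytope on which that atom is the most probable explanation.

**Proposition 5.3 (Very small budgets).** *If $\rho\ge2d^{1/4}$ and $D\le e^{-\rho^2/2}$, then $\Psi_d(D)\gtrsim d^{1/4}\rho D$.*

## 6 Conclusion

The posterior information budget limits the force energy at every noise level, as well as its integral. Theorem 4.3 determines this limit up to universal constants for all dimensions and budgets. It identifies the leading constant when $1\ll D\ll d$ or $D\gg d$. We have not determined the leading constants for bounded $D$ or for $D\asymp d$.

## Appendix A. Proofs

### A.1 Preliminaries

We use the following standard Gaussian facts.

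- **(G1)** $\mathbb EW^2=2d$ and $\mathbb EW_+\le\sqrt d$. For $\theta<1/2$, $\mathbb Ee^{\theta|Z|^2}=(1-2\theta)^{-d/2}$. For $0\le\theta\le1/4$, $\mathbb Ee^{\theta W}\le e^{2d\theta^2}$. For $x\ge0$, $\mathbb P(|Z|>\sqrt d+x)\le e^{-x^2/2}$.
- **(G2)** Let $n$ be the density of $|Z|$ and $b(\rho)=\rho\,n(\rho)$. Then $b'=(d-\rho^2)n$, so $b(\rho)=\mathbb E[W;|Z|>\rho]$. The function $b$ is unimodal, with maximum $b(\sqrt d)=\mathbb EW_+\asymp\sqrt d$.
- **(G3)** Both $W/\sqrt{2d}$ and $\sqrt{2d}\log(|Z|/\sqrt d)$ are within $O(d^{-1/2})$ of $\mathcal N(0,1)$ in Kolmogorov distance. The first claim is the Berry–Esseen theorem. The second follows by Taylor expansion of $\sqrt{d/2}\,(e^{x\sqrt{2/d}}-1)$ for $|x|\le c\sqrt d$, and by monotonicity outside that range.

Suppose $\mathrm{KL}(Q\|P)\le D$. Data processing gives $\mathbb E_P[h\log h]\le D$, so the Donsker–Varadhan inequality gives
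$$\mathbb E_P[hG]\le D+\log\mathbb E_Pe^{G}. \tag{6}$$
Also $\mathbb E_Q[1/h]=1$ and $\mathbb E_Q[h/f]\le1$. Markov's inequality then gives
$$\mathbb E_Q\log_+^2(1/h)\le2,\qquad\mathbb E_Q\log_+^2(h/f)\le2. \tag{7}$$
We often use $L\ge1$ and $e^{-L}\le\min(D,1)$.

Fix a smooth, radially nonincreasing, compactly supported cutoff $\zeta$ equal to one near $0$, and put $\zeta_k=\zeta(\cdot/k)$. Testing against $\zeta_k$ yields two rules of integration by parts. First, a locally Lipschitz integrable vector field with integrable divergence has total divergence zero. Second, if $G(x,z)\ge0$ is locally Lipschitz in $z$, and $G$ and $Z\cdot\nabla_zG$ are integrable, then
$$\mathbb E[GW]=\mathbb E[Z\cdot\nabla_zG]. \tag{8}$$
Indeed, (8) holds for $\zeta_kG$ because $\operatorname{div}(z\varphi)=(d-|z|^2)\varphi$. The right side converges because $z\cdot\nabla\zeta_k$ is uniformly bounded and tends to zero. The term $\mathbb E[\zeta_kG|Z|^2]$ converges monotonically.

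### A.2 Proof of Lemma 4.1

For $0<\theta<1/2$, (6) and (G1) give $\mathbb E_P[h|Z|^2]\le D/\theta+d/(1-2\theta)$. Optimizing over $\theta$,
$$\mathbb E_P[h|Z|^2]\le(\sqrt d+\sqrt{2D})^2. \tag{9}$$
We have $\nabla\log p=-\mathbb E_P[Z\mid Y]$ and $\nabla\log q=-\mathbb E_Q[Z\mid Y]$. By Jensen's inequality, their $L^2(q)$ norms are at most $\sqrt d+\sqrt{2D}$ and $\sqrt d$. This proves the bound on $J$.

Let $G(x,z)=\ell(f(x),h(x+z))$. Then $\mathbb E_PG\le D$ and $\nabla_zG=(h-f)g$. By Cauchy–Schwarz and (9), $\mathbb E_P[(h+f)|Z||g|]<\infty$. Differentiating $h=q/p$ gives $\nabla h=\mathbb E_P[(h-f)Z\mid Y]$. Hence (8) gives $\mathbb E_P[GW]=\mathbb E_P[g\cdot\nabla h]=J$. ∎

### A.3 Proof of Lemma 4.2

Weak convergence gives pointwise convergence of $p,q,\nabla p,\nabla q$. Fatou's lemma gives lower semicontinuity.

Take pairs $(Q_i,P_i)$ with relative entropies at most $D_i$, for $i=1,2$. Translate the second pair by $x$ and mix the pairs with weights $\theta$ and $1-\theta$. By joint convexity, the mixed pair has relative entropy at most $\theta D_1+(1-\theta)D_2$. Let $|x|\to\infty$, and apply Fatou's lemma on the disjoint balls of radius $|x|/2$ about $0$ and $x$. The lower limit of $J$ is at least $\theta J(Q_1,P_1)+(1-\theta)J(Q_2,P_2)$, which proves concavity. The other claims follow from the definition and $\Psi_d(0)=0$. ∎

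### A.4 Proof of Theorem 4.3: Statements (1) and (3)

Let $\mathrm{KL}(Q\|P)\le D$. Write $p_v,q_v$ for the convolutions with $\mathcal N(0,vI_d)$, and set
$$K(v)=\mathrm{KL}(q_v\|p_v),\qquad J(v)=v\int q_v\,|\nabla\log(q_v/p_v)|^2 .$$
Then $J(v)$ is the value of $J$ for the pair dilated by $v^{-1/2}$, so $J(v)\le\Psi_d(D)$.

The nonnegative function $\eta_v=\ell(q_v,p_v)$ has integral $K(v)\le D$. The heat equation gives
$$(\partial_v-\tfrac12\Delta)\eta_v=-\tfrac12q_v|\nabla\log(q_v/p_v)|^2 .$$
Test this against $\zeta_k$. The Laplacian term is at most $Dk^{-2}\|\Delta\zeta\|_\infty$ in absolute value. Integrating in $v$ and using monotone convergence,
$$K(v_1)-K(v_2)=\frac12\int_{v_1}^{v_2}J(v)\frac{dv}v\le\frac12\Psi_d(D)\log\frac{v_2}{v_1}. \tag{10}$$
The equality extends to $v_1=0$, since $K(v)\to\mathrm{KL}(Q\|P)$ by data processing and lower semicontinuity.

Now let $P$ and $Q$ be the laws of $X_s$ without and with conditioning on $R=r$. Put $v=e^{2(t-s)}-1$. The vector $X_t/a_{t-s}$ is $X_s$ plus independent Gaussian noise of variance $v$. Therefore $K(v)=\mathcal K_t(r)$, $J(v)=\Delta_{t-s}\mathcal E_t(r)$ and $dv/v=2\,dt/\Delta_{t-s}$. This proves (1) and (3). ∎

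In A.5–A.7 we fix a pair with $\mathrm{KL}(Q\|P)\le D$ and write $J=J(Q,P)$.

### A.5 The Concentration Bound

We prove
$$J\lesssim D\bigl(\sqrt{dL}+L\bigr). \tag{11}$$
Set $\theta=\frac14\min(1,\sqrt{L/d})$, $\tau=3L/\theta$ and $T=(W-\tau)_+$. By (G1),
$$\mathbb Ee^{\theta T}-1\le\mathbb Ee^{\theta(W-\tau)}\le e^{-2L},\qquad\text{so}\qquad\mathbb ET^2\le2\theta^{-2}e^{-2L}.$$
Lemma 4.1 gives $J\le\tau D+\mathbb E_P[\ell(f,h)T]$. Moreover,
$$\ell(f,h)\le f\log_+f+f\log_+(1/h)+h .$$
By independence of $X$ and $Z$, the first term contributes at most $(D+1)\mathbb ET$. By (7), the second contributes at most $(2\mathbb ET^2)^{1/2}$. By (6), the third contributes at most $(D+e^{-2L})/\theta$. Each is $O(D/\theta)$. Thus $J\lesssim DL/\theta$, which is (11). ∎

### A.6 The Surface-Area Bound

We prove
$$J\lesssim D\bigl(d+d^{1/4}\sqrt L\bigr). \tag{12}$$

**Lemma A.1 (A functional surface-area inequality).** *Let $\rho,H>0$. Let $\psi\in C^2(\mathbb R^d)$ be convex, and let $\beta\in C^1(\mathbb R^d)$ satisfy $\beta\le\psi$ and $|\nabla\beta|\le2\rho$. Put $\omega=e^{\beta-\psi}$ and $a=\nabla\psi$. Then*
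$$\mathbb E\bigl[\omega(Z)|a(Z)|^2;\ |Z|\le\rho,\ |a(Z)|\le H\bigr]\lesssim\rho^2+d^{1/4}H .$$

*Proof.* Let $M=4\rho^2+d^{1/4}H$. We split according to the size of $z\cdot a(z)$.

*Step 1: $z\cdot a>M$.* Fix a unit vector $e$. By convexity, $\{s\in(0,\rho]:s\,e\cdot a(se)>M\}$ is an interval. On it $e\cdot a>4\rho$, so
$$-\partial_s\omega(se)=\omega\;e\cdot(a-\nabla\beta)\ge\frac{\omega M}{2s}.$$
Since $0<\omega\le1$, the integral of $\omega(se)n(s)$ over this interval is at most $2\max b/M\le2\sqrt d/M$. Averaging over $e$, this part contributes at most $2H^2\sqrt d/M\le2d^{1/4}H$.

*Step 2: $z\cdot a\le M$.* For $\tau\ge0$, the map $z\mapsto z+\tau a(z)$ is the gradient of a strongly convex $C^2$ function, hence a diffeomorphism of $\mathbb R^d$. Let $z_\tau(y)$ be its inverse, and let $B=(I+\tau\nabla^2\psi)^{-1}$. Then $0\prec B\preceq I$ and $\partial_\tau z_\tau=-Ba$. Hence
$$\partial_\tau\,\omega(z_\tau)=\omega\,(a-\nabla\beta)^\top Ba\ge\tfrac12\omega\,(a^\top Ba-4\rho^2).$$
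For every $y$ it follows that
$$\int_0^{1/M}(\omega\,a^\top Ba)(z_\tau(y))\,d\tau\le2+4\rho^2/M\le3 .$$
Integrate against $\varphi(y)\,dy$ and substitute $y=z+\tau a(z)$. The Jacobian is $1/\det B$. The eigenvalues of $B$ lie in $(0,1]$, so $a^\top Ba/\det B\ge|a|^2$. Thus
$$\int_0^{1/M}\!\!\int\omega|a|^2\,\varphi(z+\tau a)\,dz\,d\tau\le3 .$$
Where $z\cdot a\le M$ and $|a|\le H\le M$, we have $\varphi(z+\tau a)\ge e^{-3/2}\varphi(z)$. This part therefore contributes at most $3e^{3/2}M$. ∎

**Lemma A.2 (Bounded observables).** *Let $\mu$ be a probability measure, let $|u|\le1$, and put $\bar u(y)=\mathbb E_\mu[u(X)\mid Y=y]$. For every $k\ge1$,*
$$\mathbb E_\mu|\nabla\bar u(Y)|^2\lesssim\bigl(d+d^{1/4}\sqrt k\bigr)\,\mathbb E_\mu u^2+e^{-k}.$$

*Proof.* Write $V=\mathbb E_\mu u^2$ and $\bar z=\mathbb E_\mu[Z\mid Y]$. Then $\nabla\bar u=\bar u\bar z-\mathbb E_\mu[uZ\mid Y]$. The last term has mean square at most $dV$, so it remains to bound $\mathbb E_\mu[\bar u^2|\bar z|^2]$.

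Put $H=\sqrt d+2\sqrt k$ and $\rho=\sqrt d+2\sqrt{\log H}$. By Jensen's inequality and (G1),
$$\mathbb E_\mu[|\bar z|^2;|\bar z|>2H]\le4\,\mathbb E(|Z|-H)_+^2\lesssim e^{-k}.$$
On $\{|\bar z|\le2H\}$, split $\bar u=\bar u_1+\bar u_2$ with $\bar u_1=\mathbb E_\mu[u1_{|Z|\le\rho}\mid Y]$. Since $\mathbb P(|Z|>\rho)\le H^{-2}$, we have $\mathbb E_\mu[\bar u_2^2|\bar z|^2;|\bar z|\le2H]\le4V$.

Let $\mu_y$ be the law of $X$ given $Y=y$, and let $\mathsf B(y,\rho)$ denote a closed ball. Conditional Cauchy–Schwarz gives
$$\bar u_1^2\le\mathbb E_\mu[u^21_{|Z|\le\rho}\mid Y]\;\mu_Y(\mathsf B(Y,\rho)).$$
When $|Z|\le\rho$ we have $\mathsf B(Y,\rho)\subset\mathsf B(X,2\rho)$. So the contribution of $\bar u_1$ is at most
$$\mathbb E_\mu\bigl[u(X)^2\,\mu_Y(\mathsf B(X,2\rho))\,|\bar z|^2;\ |Z|\le\rho,\ |\bar z|\le2H\bigr]. \tag{13}$$
Condition on $X=x\in\operatorname{supp}\mu$ and define
$$\psi(z)=\log\int e^{(x'-x)\cdot z-|x'-x|^2/2}\,\mu(dx').$$
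Define $\beta$ by the same integral restricted to $\mathsf B(x,2\rho)$. These functions satisfy the hypotheses of Lemma A.1, and
$$e^{\beta-\psi}(z)=\mu_{x+z}(\mathsf B(x,2\rho)),\qquad\nabla\psi(z)=z-\bar z(x+z).$$
On the event in (13), $|\nabla\psi|\le2H+\rho$ and $|\bar z|^2\le2|\nabla\psi|^2+2\rho^2$. Since $\rho\lesssim H$ and $\rho^2\lesssim d+H$, Lemma A.1 bounds (13) by $CV(d+d^{1/4}\sqrt k)$. ∎

*Proof of (12).* Let $M=e^L$.

*Step 1: $h\le M$.* We use the known representation of relative entropy by $\chi^2$-type divergences (see [13]):
$$\int_0^\infty V(\lambda)\,d\lambda=\mathrm{KL}(Q\|P),\qquad V(\lambda)=\frac\lambda{(1+\lambda)^2}\,\mathbb E_P\frac{(f-1)^2}{\lambda+f}.$$
It can be checked by differentiating the integrand twice in $f$. For $\lambda\le1$,
$$V(\lambda)\le\mathbb E_P\frac{(f-1)^2}{1+f}\le2\,\mathbb E_P(\sqrt f-1)^2\le2D .$$
Apply Lemma A.2 with
$$\mu=\frac{\lambda P+Q}{1+\lambda},\qquad u=\frac f{\lambda+f}-\frac1{1+\lambda},\qquad k=2L+\log(1+1/\lambda).$$
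Here $\bar u=h/(\lambda+h)-1/(1+\lambda)$. After multiplication by $(1+\lambda)/\lambda$, the lemma reads
$$\int\frac{\lambda\,p\,|\nabla h|^2}{(\lambda+h)^3}\lesssim\bigl(d+d^{1/4}\sqrt k\bigr)V(\lambda)+e^{-2L}.$$
Integrate over $\lambda\in(0,M)$. The two facts about $V$ give $\int V\sqrt k\,d\lambda\lesssim D\sqrt L$, and $Me^{-2L}\le D$. For $h\le M$,
$$\int_0^M\frac{\lambda\,d\lambda}{(\lambda+h)^3}=\frac{M^2}{2h(M+h)^2}\ge\frac1{8h}.$$
Hence $\int_{h\le M}q|g|^2\lesssim D(d+d^{1/4}\sqrt L)$.

*Step 2: $h>M$.* Let $A=\{h(Y)>M\}$. On $A$ we have $h\log h\lesssim\ell(h,1)$. Therefore $\mathbb E_P[h\log h;A]\lesssim D$ and $\mathbb E_Q1_A\lesssim D/L$.

Use $xy\le x\log x+e^y$ with $y=|Z|^2/4-d-L$, for which $\mathbb Ee^y\le e^{-L}$. Take $x=h$ under $\mathbb E_P$ and $x=1$ under $\mathbb E_Q$. This gives
$$\mathbb E_P[h|Z|^2;A]+\mathbb E_Q[|Z|^2;A]\lesssim(d+L)\frac DL+D\lesssim dD .$$
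By the score formulas in A.2, $\int_{h>M}q|g|^2$ is at most twice the left side. ∎

### A.7 The Error-Function Bound

We prove that for $1\le D\le d$,
$$J\le d\operatorname{erf}\bigl(D/(2\sqrt d)\bigr)+C\sqrt{dD}. \tag{14}$$
Lemma 4.1 covers $d\le2$, so assume $d\ge3$. By (G2) and continuity, there are $\rho_1<\sqrt d<\rho_2$ with
$$b(\rho_1)=b(\rho_2)=:\kappa,\qquad\log(\rho_2/\rho_1)=D/d .$$
Let $\chi(z)=(1-\kappa/b(|z|))_+$. This function is Lipschitz, is supported on $\rho_1\le|z|\le\rho_2$, and satisfies $|\nabla\chi(Z)|\le|W|/|Z|$. In particular, $\mathbb E|\nabla\chi|^2\le2d/(d-2)\le6$.

Expanding the right side of $|g|^2\le|g|^2+\chi|g+Z|^2$ gives $J\le T_1+T_2+T_3$, where
$$T_1=\mathbb E[\chi|Z|^2],\qquad T_2=-\mathbb E_Q[(1-\chi)Z\cdot g],\qquad T_3=\mathbb E_Q[(1+\chi)\,g\cdot(g+Z)].$$

*Step 1: the term $T_1$.* Since $n/b=1/\rho$,
$$T_1\le d\,\mathbb E\chi+\sqrt d=d\,\mathbb P(\rho_1\le|Z|\le\rho_2)-\kappa D+\sqrt d .$$
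A standard normal variable lies in an interval of length $D\sqrt{2/d}$ with probability at most $\operatorname{erf}(D/(2\sqrt d))$. By (G3),
$$T_1\le d\operatorname{erf}\bigl(D/(2\sqrt d)\bigr)-\kappa D+C\sqrt d .$$

*Step 2: the term $T_2$.* Put $S=-W1\{b(|Z|)<\kappa\}$. Since $(1-\chi)b=\min(b,\kappa)$, we have $\operatorname{div}((1-\chi)z\varphi)=S\varphi$. The function $\log h$ grows at most quadratically and $J<\infty$. We may therefore integrate by parts conditionally on $X$, obtaining
$$T_2=\mathbb E_Q[S\log h]\le\mathbb E_Q\bigl[S_+\log f+S_+\log_+(h/f)+S_-\log_+(1/h)\bigr].$$
Now $\mathbb ES_+=b(\rho_1)=\kappa$, and $S$ is independent of $X$. With (7), this gives $T_2\le\kappa D+4\sqrt d$.

*Step 3: the term $T_3$.* Let $m(y)=\mathbb E_Q[\chi(Z)\mid Y=y]$. The function $mq=Q*(\chi\varphi)$ is Lipschitz. Differentiating it gives, almost everywhere,
$$\nabla m=\mathbb E_Q[\nabla\chi+(m-\chi)Z\mid Y]. \tag{15}$$
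In particular, $\nabla m\in L^2(q)$. Combine (15) with (8) for $G=(m(x+z)-\chi(z))^2$:
$$\mathbb E_Q|\nabla m|^2=\mathbb E_Q[\nabla m\cdot\nabla\chi]+\tfrac12\mathbb E_Q[(m-\chi)^2W]+\mathbb E_Q[(m-\chi)Z\cdot\nabla\chi].$$
The right side is at most $(6\,\mathbb E_Q|\nabla m|^2)^{1/2}+C\sqrt d$. Hence $\mathbb E_Q|\nabla m|^2\lesssim\sqrt d$.

Equation (15) also gives
$$\mathbb E_Q[(1+\chi)Z\mid Y]=-(1+m)\nabla\log q-\nabla m+\mathbb E_Q[\nabla\chi\mid Y].$$
Since $g-\nabla\log q=-\nabla\log p$ and $qg=p\nabla h$,
$$T_3=-\int(1+m)\nabla h\cdot\nabla p+\mathbb E_Q[g\cdot(\nabla\chi-\nabla m)].$$
The fields $(1+m)h\nabla p$ and $m\nabla q$ are integrable, as are their divergences, by (9) and Cauchy–Schwarz. Integrate by parts with both, using $h\nabla p=\nabla q-qg$ and $\Delta\varphi=(|z|^2-d)\varphi$. The result is
$$T_3=\mathbb E_P[(1+m)hW]-\mathbb E_Q[mW]+\mathbb E_Q[g\cdot(\nabla\chi-2\nabla m)].$$
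Apply (6) to $\theta W_+$ with $\theta=\frac14\sqrt{D/d}$. Together with (G1), this gives $\mathbb E_P[hW_+]\lesssim\sqrt{dD}$, which bounds the first term. The second term is $O(\sqrt d)$. The third is $O(d^{1/4}\sqrt J)$, and $J\lesssim D\sqrt d$ by (11). Thus $T_3\le C\sqrt{dD}$.

Adding the three estimates proves (14). ∎

### A.8 Proof of Proposition 5.1

In both constructions $P=e^{-D}Q+(1-e^{-D})U$, so $\mathrm{KL}(Q\|P)\le D$.

*Two atoms.* Take $Q=\delta_0$ and $U=\delta_x$, with $|x|^2=2\theta D$ and $0<\theta<1$. Then
$$J=|x|^2\,\mathbb E\Bigl(\frac w{1+w}\Bigr)^2,\qquad w=(e^D-1)e^{x\cdot Z-|x|^2/2}.$$
As $D\to\infty$, $w\to\infty$ in probability, so $J/D\to2\theta$. Since $\Psi_d(D)/D$ is nonincreasing, $\Psi_d(D)\ge2D$ for every $D$.

*Codebook.* Let $D\ge1$ and fix an intensity $\nu>0$. Let $U$ be uniform on a ball of volume $N/\nu$. Let $Q$ be the empirical measure of $N$ independent samples $x_1,\dots,x_N$ from $U$.

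At noise variance $v$, let $u_v$ be the smoothed density of $U$ and put $S=q_v/u_v$. Then $p_v/q_v=e^{-D}+(1-e^{-D})/S$, so
$$|\log(q_v/p_v)-\min(D,\log S)|\le\log2 .$$
Write $\operatorname{cl}(x)=\min(D,x_+)$. By (7), $K(v)=\int q_v\operatorname{cl}(\log S)+O(1)$.

Now average over the codebook. By symmetry we may take $Y=x_1+\sqrt vZ$. Split $S(Y)=S_1+S'$, where
$$S_1=\frac{v^{-d/2}\varphi(Z)}{Nu_v(Y)}$$
is the contribution of $x_1$. The other points are independent of $Y$, so $\mathbb ES'\le1$. Also,
$$0\le\operatorname{cl}(\log S)-\operatorname{cl}(\log S_1)\le\log(1+S').$$
As $N\to\infty$ the radius of the ball diverges, so $Nu_v(Y)\to\nu$ in probability. Choose $\nu=(2\pi e)^{-d/2}e^{-D/2}$. For every fixed $\tau\ge0$, we obtain
$$\limsup_{N\to\infty}|\mathbb EK(e^\tau)-k(\tau)|\le C,\qquad k(\tau)=\mathbb E\operatorname{cl}\Bigl(\frac{D-\tau d-W}2\Bigr).$$
By (G3), and because the normal density is Lipschitz,
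$$-k'(\tau)=\frac d2\,\mathbb P(|W+\tau d|\le D)\ge\frac d2\Bigl[\operatorname{erf}\Bigl(\frac D{2\sqrt d}\Bigr)-CD\tau-\frac C{\sqrt d}\Bigr].$$
Inequality (10) holds for every codebook. Use it with $v_1=1$ and $v_2=e^\delta$, average, and let $N\to\infty$:
$$\Psi_d(D)\ge d\operatorname{erf}\bigl(D/(2\sqrt d)\bigr)-C\bigl(dD\delta+\sqrt d+1/\delta\bigr).$$
Take $\delta=(dD)^{-1/2}$. ∎

### A.9 Proofs of Propositions 5.2 and 5.3

Let $P=(Q+\lambda U)/(1+\lambda)$, $u=U*\varphi$ and $w=q/(\lambda u)$. Then $\mathrm{KL}(Q\|P)\le\lambda$ and $g=\nabla w/(w(1+w))$. Hence
$$J=\lambda\int u\,\frac{|\nabla w|^2}{w(1+w)^2}.$$
By Lemma 4.2,
$$\frac{\Psi_d(D)}D\ge\int u\,\frac{|\nabla w|^2}{(1+w)^3}\qquad\text{for all }0<D\le\lambda. \tag{16}$$
For random $Q$ and deterministic $\lambda$, we may average the right side.

*Proof of Proposition 5.2.* Put $\rho^2=d+T$ and $\lambda=\mathbb P(W>T)$. For $0\le x\le2d$, the density of $W$ at $x$ is
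$$\frac{b(\sqrt d)\,(1+x/d)^{d/2}e^{-x/2}}{2(d+x)}\gtrsim d^{-1/2}e^{-x^2/(4d)}.$$
Integration over $[T,T+\sqrt d]$ gives $\lambda\ge ce^{-T^2/d}$.

Use $Q$ and $U$ from the codebook construction, now with $\nu=(2\pi)^{-d/2}e^{-\rho^2/2}/\lambda$. Let $Y\sim u$ be independent of the codebook. As $N\to\infty$, we have $Nu(Y)\to\nu$ and $N\nabla u(Y)\to0$ in probability. The points $x_j-Y$ converge in law to a Poisson process $\{z_j\}$ of intensity $\nu$. Consequently $(w,\nabla w)(Y)$ converges in law to
$$\Bigl(\Sigma,\ \sum_j\omega(z_j)z_j\Bigr),\qquad\Sigma=\sum_j\omega(z_j),\qquad\omega(z)=e^{(\rho^2-|z|^2)/2}.$$
Distant points are negligible in this limit, because $(1+|z|)\omega(z)$ is integrable and all the intensities are at most $\nu$.

Given their norms, the $z_j$ have independent uniform directions, so cross terms vanish in expectation. Fatou's lemma, (16) and the Mecke formula give
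$$\frac{\Psi_d(D)}D\ge\mathbb E\frac{\sum_j\omega(z_j)^2|z_j|^2}{(1+\Sigma)^3}=\nu\int\omega(z)^2|z|^2\,\mathbb E(1+\omega(z)+\Sigma)^{-3}\,dz. \tag{17}$$
By (G2), the expected number of points in $\mathsf B(0,\rho)$ is
$$\frac{b(\rho)}{\lambda d}=\frac{\mathbb E[W\mid W>T]}d\in[T/d,\,2].$$
For the upper bound, the law $\chi_d^2$ is log-concave when $d\ge2$, so its mean excess over any threshold is at most its mean $d$.

With probability at least $e^{-2}$, this ball contains no point. Independently, the points outside it contribute mean exactly one to $\Sigma$. Hence $\mathbb P(\Sigma\le2)\ge e^{-2}/2$.

Restrict (17) to the shell $\rho^2-1\le|z|^2\le\rho^2$. There $1\le\omega\le\sqrt e$ and $|z|^2\ge d$. The shell occupies a fraction at least $1-e^{-1/4}$ of the ball. So (17) is at least $c\,d\cdot T/d=cT$. ∎

*Proof of Proposition 5.3.* Take $U=\delta_0$ and put $\alpha=d^{1/4}$.

If $d$ is below a universal constant, take $Q=\delta_{\rho e_1}$ and $\lambda=e^{-\rho^2/2}$. Then $w(z)=e^{\rho z_1}$, and the slab $0\le z_1\le1/\rho$ contributes at least $c\rho$ to (16).

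For large $d$, let $Q$ be uniform on $\rho\theta_1,\dots,\rho\theta_N$, where the $\theta_j$ are independent uniform unit vectors. With $\lambda=e^{\rho\alpha-\rho^2/2}/N$,
$$w(z)=\sum_jw_j,\qquad\nabla w(z)=\rho\sum_jw_j\theta_j,\qquad w_j=e^{\rho(\theta_j\cdot z-\alpha)}.$$
Fix $z$ with $d\le|z|^2\le d+\sqrt d$. This shell has Gaussian measure at least $c$. The density of $\theta_1\cdot z$ is
$$m(x)\asymp(1-x^2/|z|^2)_+^{(d-3)/2}.$$
Since $\alpha^4=d$, we have $m\gtrsim e^{-\alpha^2/2}$ on $[\alpha,\alpha+1/\alpha]$. Let $\kappa=(d-3)/|z|^2$, so that $\kappa\in[1/2,1]$ and $1-\kappa\lesssim\alpha^{-2}$. For all $x$,
$$m(x)\lesssim e^{-\kappa x^2/2}\lesssim e^{-\alpha^2/2}e^{-\kappa\alpha(x-\alpha)}.$$
As $\rho\ge2\alpha$, these estimates give, for a universal $C_1\ge1$,
$$\mathbb P(2\le w_1\le4)\gtrsim\rho^{-1}e^{-\alpha^2/2},\qquad\mathbb E\min(1,w_1)\le C_1\alpha^{-1}e^{-\alpha^2/2}.$$
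Choose $N=\lfloor\alpha e^{\alpha^2/2}/(2C_1)\rfloor$. Then $1\le N\le e^{\rho\alpha}$, so $\lambda\ge e^{-\rho^2/2}\ge D$.

Markov's inequality for $\sum_{i\ne j}\min(1,w_i)$ shows that $\sum_{i\ne j}w_i<1$ with probability at least $1/2$. The events
$$\Bigl\{2\le w_j\le4,\ \sum_{i\ne j}w_i<1\Bigr\},\qquad1\le j\le N,$$
are disjoint, so their union has probability at least $c\alpha/\rho$. On this union, $w\le5$ and $|\nabla w|\ge\rho$. The averaged right side of (16) is therefore at least $c\alpha\rho$. ∎

### A.10 Proof of Theorem 4.3: Statements (4) and (5)

*Formula (5).* For $1\le D\le d$, combine (14) with Proposition 5.1 and use $D\le\sqrt{dD}$. For $D\ge d$, use $2D\le\Psi_d(D)\le(2\sqrt d+\sqrt{2D})^2$ and $d\le\sqrt{dD}$.

*Upper bound in (4).* Lemma 4.1 gives the third term of the minimum, and (12) gives the second. The first follows from (11) when $L\le d$, and from (12) when $L>d$.

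*Lower bound in (4).* We have $\Psi_d(\sqrt d)\gtrsim d$. This follows from (5) for large $d$, and from $\Psi_d(D)\ge2D$ for bounded $d$. Lemma 4.2 then gives $\Psi_d(D)\gtrsim\min(D\sqrt d,d)$. Together with $\Psi_d(D)\ge2D$, this proves (4) when $L\le L_0$, for any fixed universal $L_0$.

Choose $L_0\ge2$ so that $L>L_0$ implies $D=(e^L-e)^{-1}\le\min(c,1)e^{-L/2}$, with $c$ as in Proposition 5.2. For such $L$, that proposition with $T=\sqrt{d\min(L/2,d)}$ gives
$$\Psi_d(D)\gtrsim D\min(\sqrt{dL},d). \tag{18}$$
For $d=1$, (18) follows from $\Psi_1(D)\ge2D$.

We also have $\Psi_d(D)\gtrsim Dd^{1/4}\sqrt L$. If $L\ge4\sqrt d$, this is Proposition 5.3 with $\rho=\sqrt L$. Otherwise it follows from (18). Finally,
$$\min(\sqrt{dL},d)+d^{1/4}\sqrt L\ge\min\bigl(\sqrt{dL},\,d+d^{1/4}\sqrt L\bigr).\qquad∎$$

### A.11 Proofs of Proposition 4.4 and Corollaries 4.5 and 4.6

*Proposition 4.4.* The upper bound is (3). For the lower bound, take a pair on $\mathbb R^{d-1}$ with $\mathrm{KL}(Q\|P)\le D$. Push both measures forward by finite-valued maps converging pointwise to the identity. Then replace $Q$ by $(1-\epsilon)Q+\epsilon P$. Neither operation increases relative entropy. By Lemma 4.2, we may thus assume that $P$ has finite support and $f>0$, with an arbitrarily small loss in $J$.

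Put $k(x)=\sqrt{2\log(\max f/f(x))}$, and let the prior be the law of
$$X_0=\bigl(\gamma_t^{-1/2}X,\ \sigma k(X)\bigr),\qquad X\sim P .$$
The likelihood of $R=0$ is proportional to $e^{-k^2/2}$, hence to $f$. The posterior is therefore the image of $Q$, and $\mathcal K_0(0)\le D$. As $\sigma\to0$, the prior and posterior laws of $\sqrt{\gamma_t}X_0$ converge to $P\otimes\delta_0$ and $Q\otimes\delta_0$. Lemma 4.2 gives $\liminf\Delta_t\mathcal E_t(0)\ge J(Q,P)$. ∎

*Corollary 4.5.* Apply (10) with $v_1=1/\gamma_s$ and $v_2=1/\gamma_t$. For $D\ge1$, (4) gives $\Psi_d(D)\lesssim\min(D\sqrt d,d+D)$. ∎

*Corollary 4.6.* Apply (3) with $s=0$ and $D=\mathcal K_0(r)$; if this is zero, the force vanishes. Average over $R$, using the concavity of $\Psi_d$ and $\mathbb E\,\mathcal K_0(R)=I(X_0;R)$. ∎
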